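# H-Consistency Bounds for Bounded Hypothesis Sets: A Universal Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

H-consistency bounds control the zero-one estimation error of a predictor by its surrogate estimation error. For complete hypothesis sets, they coincide with excess error bounds. How far can they be extended to hypothesis sets with bounded scores?

We answer this question for $n\ge3$ classes and scores in $[-\Lambda,\Lambda]$. For every comp-sum loss with a convex, differentiable and decreasing auxiliary function, the worst zero-one estimation error of an exact surrogate minimizer, with both minimizability gaps equal to zero, is
$$t_0=\frac{n-2}{2e^{2\Lambda}+n-2}.$$
This floor is the same for cross-entropy, the sum exponential loss, generalized cross-entropy and mean absolute error. It disproves the published multi-class bounds for these losses on bounded hypothesis sets. We replace those bounds by the exact error transformation for a family that includes cross-entropy, and we prove a square-root growth rate above the floor.

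We also find the exact thresholds at which the floor disappears for non-convex comp-sum losses, sum losses and constrained losses. Finally, we characterize the convex score sets on which cross-entropy has no floor, and give a bound independent of $n$ for Euclidean balls.

## 1. Introduction

Classifiers are trained with a surrogate loss and evaluated with the zero-one loss. Training usually takes place under norm constraints, which limit the scores that a predictor can output. What does a small surrogate estimation error guarantee under such constraints?

For the family of all measurable functions, the answer is given by Bayes-consistency and excess error bounds (Zhang, 2004; Bartlett et al., 2006; Steinwart, 2007; Tewari and Bartlett, 2007; Ávila Pires and Szepesvári, 2016). Awasthi et al. (2022a,b) introduced *H-consistency bounds*, in which the approximation error is replaced by a smaller quantity, the *minimizability gap*. The thesis of Zhong (2025) develops this theory. For complete hypothesis sets, the two quantities are equal, so the extension to bounded hypothesis sets is central to the theory.

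That extension is the subject of Chapter 4 of the thesis, based on Mao et al. (2023b). It states bounds for comp-sum and constrained losses that hold for all distributions and vanish with the surrogate error. Zheng et al. (2023) had stated such a bound for the logistic loss under a distributional assumption.

We show that, for convex comp-sum losses, this extension is impossible once there are three classes. When an unlikely class has reached the score $-\Lambda$, the loss can only be reduced further by raising the likely classes. Two of them can then both reach $+\Lambda$, although their probabilities differ. We call the largest zero-one regret of a pointwise surrogate minimizer the *floor* of the loss. Table 1 summarizes our results on the floor.

**Table 1.** Scores in $[-\Lambda,\Lambda]$, with $n\ge3$ and differentiable auxiliary functions $\Phi$.

| Loss | Floor | A vanishing bound exists |
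|---|---|---|
| Comp-sum, convex $\Phi$ | $t_0$ | never |
| Comp-sum, parameter $\tau>2$ | | iff $\tau\ge\tau^*$, where $\tau^*\sim\frac{n\log2}{e^{2\Lambda}-1}$ |
| Sum, convex $\Phi$ with margin $\mu$ | tends to $1$ as $n\to\infty$ | iff $(n-2)\mu\le2\Lambda$ |
| Constrained, convex $\Phi$, $n\ge4$ | $\Big(\frac{2\Phi'(2\Lambda/(n-2))}{\Phi'(-\Lambda)}-1\Big)_+$ | iff this value is zero |

Ties among the optimal scores are a known cause of inconsistency for multi-class hinge losses (Zhang, 2004; Liu, 2007; Tewari and Bartlett, 2007). There, the ties come from a kink of the loss. Here, the loss can be smooth and Bayes-consistent, and the ties come from the hypothesis set. The floor is a version of the level-$\eta$ consistency of Osokin et al. (2017), who studied scores restricted to a subspace. The negative results of Ben-David et al. (2012) for linear classifiers rely on interactions between inputs, which minimizability gaps absorb. Our examples use a single input.

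Sections 2 and 3 give definitions and two general tools. Sections 4, 5 and 6 treat comp-sum, sum and constrained losses. Section 7 considers other score sets. Most proofs are in the appendices.

## 2. Preliminaries

The labels are $1,\dots,n$, with $n\ge3$. A hypothesis $h\in\mathcal H$ maps an input $x$ to a score vector $h(x)\in\mathbb R^n$. It predicts a label $\mathsf h(x)$ of largest score. As in the thesis, ties go to the highest index. Surrogate losses $\ell(s,y)$ are continuous in the score vector $s$ and invariant under relabeling.

Let $K_x=\{h(x):h\in\mathcal H\}$ be the *score set* at $x$, and let $p(x)$ be the conditional distribution of the label. The conditional error and conditional regret are
$$\mathcal C(p,s)=\sum_yp_y\,\ell(s,y),\qquad \Delta\mathcal C(p,s)=\mathcal C(p,s)-\inf_{K_x}\mathcal C(p,\cdot).$$
Let $\mathcal R_\ell(h)$ be the expected loss and $\mathcal R^*_\ell(\mathcal H)$ its infimum over $\mathcal H$. The minimizability gap is $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x[\inf_{K_x}\mathcal C(p(x),\cdot)]$. We write
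$$\Delta_\ell(h)=\mathcal R_\ell(h)-\mathcal R_\ell^*(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x[\Delta\mathcal C(p(x),h(x))].$$
We assume that every label can be predicted at every input. The same quantity for the zero-one loss is then $\Delta_{0-1}(h)=\mathbb E_x[\max_yp_y(x)-p_{\mathsf h(x)}(x)]$.

An *H-consistency bound* is an inequality
$$\Delta_{0-1}(h)\le\Gamma(\Delta_\ell(h))\qquad\text{or}\qquad\mathcal T(\Delta_{0-1}(h))\le\Delta_\ell(h)\tag{1}$$
valid for all $h\in\mathcal H$ and all distributions, with $\Gamma$ or $\mathcal T$ non-decreasing. It is *vanishing* if $\Gamma(\epsilon)\to0$ as $\epsilon\to0$.

**Hypothesis sets.** For $0<\Lambda<\infty$, we denote by $\mathcal H_\Lambda$ any hypothesis set with $K_x=[-\Lambda,\Lambda]^n$ for all $x$. The bounded sets of the thesis allow $\Lambda$ to depend on $x$. They include
$$\mathcal H_{\rm lin}=\{x\mapsto(w_y\cdot x+b_y)_y:\ \|w_y\|\le W,\ |b_y|\le B\},$$
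for which $\Lambda(x)=W\|x\|+B$. Since our lower bounds use one input, they apply to all these sets, with $\Lambda=\Lambda(x)$ for any $x$.

**Loss families.** Let $q$ be the softmax of $s$, and let $\Phi$ be non-increasing.

- *Comp-sum losses* (Mao et al., 2023a) are $\ell(s,y)=\Phi(q_y)$. The main examples are $\Phi_\tau(u)=\frac{u^{\tau-1}-1}{1-\tau}$, with $\Phi_1=-\log$. They give the sum exponential loss ($\tau=0$), the logistic loss or cross-entropy ($\tau=1$), generalized cross-entropy ($1<\tau<2$) and mean absolute error ($\tau=2$).
- *Sum losses* (Weston and Watkins, 1998) are $\ell(s,y)=\sum_{y'\ne y}\Phi(s_y-s_{y'})$.
- *Constrained losses* (Lee et al., 2004) are $\ell(s,y)=\sum_{y'\ne y}\Phi(-s_{y'})$. For these, the score set is intersected with $\{\sum_ys_y=0\}$.

We use throughout the notation
$$\rho=e^{2\Lambda},\qquad\kappa=\frac{n-2}{\rho},\qquad t_0=\frac{\kappa}{2+\kappa},$$
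$$p^t=\Big(\tfrac{1+t}2,\tfrac{1-t}2,0,\dots,0\Big),\qquad s^\circ=(\Lambda,\Lambda,-\Lambda,\dots,-\Lambda).$$
The vector $s^\circ$ predicts label 2, so its zero-one regret under $p^t$ is $t$ for $t\in[0,1]$.

## 3. General theorems

For a compact, permutation-invariant score set $K$, define the **floor** of $\ell$ by
$$t^*(\ell)=\max\Big\{\max_yp_y-p_b:\ s\text{ minimizes }\mathcal C(p,\cdot)\text{ over }K,\ \ s_b=\max_ys_y\Big\}.$$

**Lemma 1 (Role of the floor).** *Assume that $K_x=K$ for all $x$. Every bound (1) satisfies $\Gamma(0)\ge t^*(\ell)$, as shown by a distribution for which both minimizability gaps are zero. Conversely, (1) holds for a concave $\Gamma$ with $\lim_{\epsilon\to0}\Gamma(\epsilon)=t^*(\ell)$.*

A vanishing bound therefore exists exactly when the floor is zero. The next result derives quantitative bounds from properties of exact minimizers alone.

**Theorem 2 (Integral bound).** *Assume that each $K_x$ is compact and that $s_a\ge s_b$ implies $\ell(s,a)\le\ell(s,b)$. Let $D:[0,1]\to\mathbb R_+$ be non-decreasing. Suppose that*
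$$\ell(s,b)-\ell(s,a)\ge D(p_a-p_b)$$
*whenever $s$ minimizes $\mathcal C(p,\cdot)$ over some $K_x$ and $p_a=\max_yp_y>p_b$. Then (1) holds with $\mathcal T(t)=\frac12\int_0^tD(u)\,du$.*

Both proofs are in Appendix A. The second integrates the derivative of the minimal conditional error, as is classical for binary losses (Reid and Williamson, 2009). The path of integration is chosen so that the most probable label stays most probable.

## 4. Comp-sum losses

### 4.1 Negative results

**Theorem 3 (Universal floor).** *For every convex non-increasing $\Phi:(0,1)\to\mathbb R$, the comp-sum loss on $\mathcal H_\Lambda$ satisfies $t^*(\ell)\ge t_0$. Equality holds if $\Phi$ is differentiable with $\Phi'<0$.*

*Proof of the inequality.* For scores in the box, any two softmax coordinates have ratio at most $\rho$. Hence
$$(1+\kappa)q_a+q_b\le1\qquad\text{for all }a\ne b.\tag{2}$$
The non-zero entries of $p^{t_0}$ are $\frac{1+\kappa}{2+\kappa}$ and $\frac1{2+\kappa}$. By Jensen's inequality and (2),
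$$\mathcal C(p^{t_0},s)\ge\Phi\Big(\frac{(1+\kappa)q_1+q_2}{2+\kappa}\Big)\ge\Phi\Big(\frac1{2+\kappa}\Big)=\mathcal C(p^{t_0},s^\circ).\tag{3}$$
So $s^\circ$ is a minimizer, and its zero-one regret is $t_0$. ∎

The equality and the other results of this section are proved in Appendix B. The floor is small only when $2\Lambda$ is well above $\log n$. For $n=1000$ and $\Lambda=3$, it exceeds $0.55$.

Changing the tie-breaking rule does not help. Lowering $s^\circ_1$ slightly makes label 2 the strict winner at an arbitrarily small surrogate cost. Moreover, $s^\circ$ is optimal for both $p^{t_0}$ and $p^{-t_0}$. Any rule that maps scores to labels, even a randomized one, thus has regret at least $t_0/2$ for one of these two distributions.

Zero probabilities are not needed either. For the logistic loss, the gradient of $\mathcal C(p,\cdot)$ is $q-p$. So $s^\circ$ is optimal whenever $p_1,p_2\ge\frac1{2+\kappa}$ and $p_j\le\frac1{\rho(2+\kappa)}$ for $j\ge3$. This region has non-empty interior in the simplex.

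**Comparison with (Mao et al., 2023b; Zhong, 2025).** Section 4.3.2 and Appendix D.4 of the thesis state vanishing bounds on bounded sets for the logistic, sum exponential, generalized cross-entropy and mean absolute error losses. By Theorem 3, all four fail for every $n\ge3$ and every finite $\Lambda$.

Their proof moves softmax mass between two labels. It assumes that the result is attainable whenever each coordinate stays within its own attainable range. Attainability also requires $\max_yq_y\le\rho\min_yq_y$, and at $s^\circ$ any transfer between labels 1 and 2 violates this condition.

**Comparison with (Zheng et al., 2023).** Their Theorem 3.3 states that $\Delta_{0-1}\le\sqrt{2\Delta_\ell}$ for the logistic loss on $\mathcal H_{\rm lin}$, provided that $\Delta_\ell$ is small and $\max_yp_y-\min_yp_y\le\frac{e^{2B}-1}{e^{2B}+n-1}$.

Take $n=3$, $e^{2B}=5$, the input $x=0$, and $p=(\frac6{11},\frac5{11},0)$. The assumption holds because $\frac6{11}\le\frac47$. The biases $(B,B,-B)$ give $\Delta_\ell=0$ and $\Delta_{0-1}=\frac1{11}$, so that statement also fails.

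The obstruction is not specific to the softmax.

**Theorem 4 (Shift-invariant losses).** *Let $\ell$ be convex and differentiable in $s$, and unchanged when a constant is added to all scores. Assume that $\partial\ell(s,y)/\partial s_{y'}>0$ for $y'\ne y$. Then $t^*(\ell)>0$ on $\mathcal H_\Lambda$ for every $\Lambda$.*

The *symmetric* hypothesis sets of the thesis are those with $K_x=A_x^n$ for some $A_x\subset\mathbb R$. The range $A_x$ is an interval whenever each scoring function depends continuously on a parameter in a connected set.

**Corollary 5 (Vanishing bounds are excess error bounds).** *Let $K_x=A_x^n$, where each $A_x$ is a non-degenerate interval. Let $\ell$ be as in Theorem 3 or Theorem 4. If $\ell$ admits a vanishing H-consistency bound, then the minimizability gaps of $\ell$ and of the zero-one loss equal their approximation errors, for every distribution. The bound is then an excess error bound restricted to $\mathcal H$.*

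### 4.2 H-consistency bounds

We now determine the best bound that does hold. For $r\in[1,\rho]$, set
$$A(r)=\frac{r}{(1+\kappa)r+1},\qquad B(r)=\frac1{(1+\kappa)r+1}.$$

**Theorem 6 (Exact error transformation).** *Assume that $\Phi'<0$ on $(0,1)$, and that $\psi=-1/\Phi'$ is convex with $\psi(0^+)=0$. Then (1) holds on $\mathcal H_\Lambda$ with*
$$\mathcal T(t)=\Phi\Big(\frac1{2+\kappa}\Big)-\min_{r\in[1,\rho]}\Big\{\frac{1+t}2\Phi(A(r))+\frac{1-t}2\Phi(B(r))\Big\}.$$
*The bound is tight: for every $t\in[0,1]$, some distribution and hypothesis satisfy $\Delta_{0-1}(h)=t$ and $\Delta_\ell(h)=\mathcal T(t)$.*

For $\Phi_\tau$, we have $\psi(u)=u^{2-\tau}$, so the theorem covers all $\tau\in[0,1]$.

**A. Example: logistic loss.** With $t_1=\frac{\rho+n-3}{\rho+n-1}$,
$$\mathcal T(t)=\begin{cases}0&t\le t_0,\\[2pt]\frac{1+t}2\log\frac{1+t}{1+t_0}+\frac{1-t}2\log\frac{1-t}{1-t_0}&t_0\le t\le t_1,\\[2pt]\mathcal T(t_1)+\Lambda(t-t_1)&t\ge t_1.\end{cases}$$
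Setting $n=2$ recovers the binary transformation of the thesis.

For $t>t_0$, we have $\mathcal T'(t)=\min\{\operatorname{artanh}t-\operatorname{artanh}t_0,\Lambda\}$. Thus $\mathcal T$ is non-decreasing in $\Lambda$, and the bound extends to variable $\Lambda(x)$ with $\Lambda=\inf_x\Lambda(x)$. In particular, it is the tight bound for $\mathcal H_{\rm lin}$ with $\Lambda=B$ when the input space contains $0$. Since $\mathcal T'(t)\ge\min\{t-t_0,\Lambda\}$, it implies
$$\Delta_{0-1}(h)\le t_0+\sqrt{2\Delta_\ell(h)}+\Delta_\ell(h)/\Lambda.$$

For comparison, the excess error bound charges the approximation error, which equals $\log(1+\frac{n-1}\rho)$ for a deterministic label at one input. For large $\rho$, its worst-case additive term is of order $\sqrt{n/\rho}$. The true term $t_0$ is of order $n/\rho$.

**B. Example: sum exponential loss.** Here $\mathcal T$ vanishes on $[0,t_0]$. It equals
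$$\tfrac12\Big(\sqrt{1+t}-\sqrt{(1+\kappa)(1-t)}\Big)^2$$
from $t_0$ until $\frac{1+t}{1-t}=(1+\kappa)\rho^2$, and follows its tangent afterwards.

The universal growth rate of Mao et al. (2024) persists on bounded sets when it is measured from the floor.

**Theorem 7 (Growth rate above the floor).** *Let $\Phi$ be twice continuously differentiable with $\Phi'<0<\Phi''$ on $(0,1)$. There are constants $c,C>0$, depending on $\Phi$, $n$ and $\Lambda$, with the following properties. On $\mathcal H_\Lambda$, (1) holds with $\mathcal T(t)=c(t-t_0)_+^2$. Every $\mathcal T$ for which (1) holds satisfies $\mathcal T(t)\le C(t-t_0)_+^2$.*

### 4.3 Non-convex auxiliary functions

The family $\Phi_\tau$ is convex only for $\tau\le2$. The next result completes its classification.

**Theorem 8 (Threshold in $\tau$).** *The loss $\Phi_\tau$ admits a vanishing bound on $\mathcal H_\Lambda$ if and only if $\tau\ge\tau^*$. Here $\tau^*=1+\nu$, where $\nu$ is the unique solution in $(1,\infty)$ of*
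$$\Big(\frac{1+\rho^{-\nu}}2\Big)^{1/\nu}=\frac{\rho+n-1}{2\rho+n-2}.$$
*For fixed $\Lambda$, $\tau^*\sim n\log2/(\rho-1)$ as $n\to\infty$.*

## 5. Sum losses

In this section and the next, $\Phi$ is convex, non-increasing and differentiable, with $\Phi'(0)<0$. Its *margin* is $\mu=\inf\{u:\Phi'(u)=0\}\in(0,\infty]$. A sum loss with a finite margin is not covered by Theorem 4, because it stops separating scores that are already far apart.

**Theorem 9 (Threshold for sum losses).** *The sum loss admits a vanishing bound on $\mathcal H_\Lambda$ if and only if $(n-2)\mu\le2\Lambda$. For every fixed $\Phi$ and $\Lambda$, its floor tends to $1$ as $n\to\infty$.*

For example, the squared hinge loss has a vanishing bound exactly when $n\le2\Lambda+2$. The score range must grow linearly with $n$ because a chain of intermediate classes passes the pressure of the lower boundary up to the top. The proof in Appendix C builds the bad distribution as the stationary law of a Markov chain on the labels.

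## 6. Constrained losses

**Theorem 10 (Floor of constrained losses).** *On $\mathcal H_\Lambda$, the constrained loss has floor zero for $n=3$. For $n\ge4$,*
$$t^*(\ell)=\Big(\frac{2\,\Phi'\big(2\Lambda/(n-2)\big)}{\Phi'(-\Lambda)}-1\Big)_+.$$
*In particular, the floor is zero for all $n$ if and only if $|\Phi'(-\Lambda)|\ge2|\Phi'(0)|$.*

For $n\ge4$, the floor vanishes exactly when $\Lambda\ge(1-\frac2n)\log2$ for the exponential loss, and exactly when $\Lambda\ge\frac{n-2}{n+2}$ for the squared hinge loss. So, unlike convex comp-sum and sum losses, constrained losses can handle arbitrarily many classes with a fixed score range. They can even do so with a fixed constant.

**Theorem 11 (Constrained exponential loss).** *Let $\Phi(u)=e^{-u}$ and $\Lambda\ge\log2$. For every $n$, every $h\in\mathcal H_\Lambda$ and every distribution,*
$$\Delta_{0-1}(h)\le2\sqrt{\Delta_\ell(h)}.$$
*In a bound valid for all $n$, neither the constant $2$ nor the threshold $\log2$ can be lowered.*

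The proofs are in Appendix D. They also show that the transformation $1-\sqrt{1-t^2}$, stated for small $t$ in Section 4.4.2 of the thesis, is too large for every $n\ge3$.

## 7. Extension to coupled scores

The hypothesis sets above constrain each score separately. The logistic loss can behave well under a joint constraint.

Let $K$ be a compact, convex and permutation-invariant score set. Call $v$ a *normal* at $s\in K$ if $\sum_yv_y=0$ and $v\cdot(s'-s)\le0$ for all $s'\in K$.

**Theorem 12 (Score sets for the logistic loss).**

1. *The floor on $K$ is zero if and only if $v_a=v_b$ whenever $v$ is a normal at $s$ and $s_a=s_b=\max_ys_y$. Among $\ell_r$ balls, this holds exactly for $1<r<\infty$.*
2. *If each $K_x$ is a Euclidean ball centered at $0$ with radius at least $R$, then, for every $n$,*
$$\Delta_{0-1}(h)\le\sqrt{(2+4/R)\,\Delta_\ell(h)}.$$

The proof is in Appendix E. The second part applies, with $R=B$, to linear models whose weight matrix has bounded Frobenius norm and whose bias vector satisfies $\|b\|_2\le B$. Bounding the parameters jointly therefore gives a vanishing bound independent of $n$, whereas bounding them class by class gives the floor $t_0$.

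## 8. Conclusion

For three or more classes and scores in a box, the H-consistency bound of a convex comp-sum loss must contain an additive term. The optimal term depends only on $n$ and $\Lambda$. We gave the exact bound for the logistic and sum exponential losses, and the exact conditions for a zero floor in the other families. For generalized cross-entropy and mean absolute error, we determined the floor but not the whole transformation.

## Appendix A. Proofs of the general theorems

**Proof of Lemma 1.** Take $(p,s,b)$ attaining the floor, and relabel so that $b=n$. Then $s$ predicts $b$. Put all the mass on one input $x$ with conditional distribution $p$, and choose $h$ with $h(x)=s$. Both gaps vanish, $\Delta_\ell(h)=0$ and $\Delta_{0-1}(h)=t^*(\ell)$.

Conversely, fix $\eta>0$. Consider the pairs $(p,s)$ for which some top-scoring label has regret at least $t^*(\ell)+\eta$. They form a compact set on which $\Delta\mathcal C$ is continuous and positive, hence at least some $c_\eta>0$. For every pair, the zero-one regret is therefore at most $t^*(\ell)+\eta+\Delta\mathcal C/c_\eta$. Take expectations and set $\Gamma(\epsilon)=\inf_{\eta>0}\{t^*(\ell)+\eta+\epsilon/c_\eta\}$. ∎

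**Proof of Theorem 2.** Since $\mathcal T$ is convex, Jensen's inequality reduces the claim to one input. Let $s$ predict $b$, let $m=\max_yp_y$, and assume that $t=m-p_b>0$.

For $u\in[0,m]$, define a distribution $\pi(u)$ by $\pi_y(u)=\min\{p_y,u\}$ for $y\ne b$, with the remaining mass on $b$. The function $d(u)=u-\pi_b(u)$ is continuous and strictly increasing, with $d(0)=-1$ and $d(m)=t$. Let $u_0$ be its zero.

The function $G(u)=\min_{K_x}\mathcal C(\pi(u),\cdot)$ is Lipschitz. Label $b$ has the smallest loss at $s$, so $\mathcal C(p,s)\ge\mathcal C(\pi(u_0),s)\ge G(u_0)$. Therefore
$$\Delta\mathcal C(p,s)\ge G(u_0)-G(m).$$

Let $u\in(u_0,m)$ be a point of differentiability of $G$ that differs from every $p_y$. Put $S=\{y\ne b:p_y>u\}$ and $k=|S|\ge1$. Then $d'(u)=k+1$. Each label of $S$ is most probable under $\pi(u)$, with probability exceeding that of $b$ by $d(u)$.

Let $s'$ be a minimizer for $\pi(u)$. The function $v\mapsto\mathcal C(\pi(v),s')$ lies above $G$ and touches it at $u$, so their derivatives agree there. Thus
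$$-G'(u)=\sum_{y\in S}\big(\ell(s',b)-\ell(s',y)\big)\ge kD(d(u))\ge\tfrac12D(d(u))\,d'(u).$$
Integrating over $[u_0,m]$ gives $\Delta\mathcal C(p,s)\ge\mathcal T(t)$. ∎

## Appendix B. Proofs for comp-sum losses

Write $f=-\Phi'$. By shift invariance, we normalize minimizers so that $\max_ys_y=\Lambda$.

**Lemma 13.** *Let $\Phi$ be convex and differentiable with $f>0$, and let $s$ minimize $\mathcal C(p,\cdot)$ over the box.*

1. *If $a\ne b$ and $s_b>-\Lambda$, then $p_af(q_a)\le(1+\kappa)p_bf(q_b)$.*
2. *If $\Phi$ is strictly convex and $p_a=\max_yp_y$, then $s_a=\Lambda$.*

*Proof.* Let $\lambda=\sum_yp_yf(q_y)q_y>0$ and $w_y=p_yf(q_y)/\lambda$. Then
$$\frac{\partial\mathcal C}{\partial s_y}=\lambda q_y(1-w_y),\qquad\sum_yq_y(w_y-1)=0.$$
Optimality gives $w_y\le1$ if $s_y<\Lambda$, and $w_y\ge1$ if $s_y>-\Lambda$.

For part 1, we have $w_b\ge1$, so it suffices to show that $w_a\le1+\kappa$. This is clear if $s_a<\Lambda$. If $s_a=\Lambda$, the negative terms of the sum come from at most $n-2$ labels with score $-\Lambda$. Each of these terms is at least $-q_a/\rho$. Hence $q_a(w_a-1)\le\kappa q_a$.

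For part 2, suppose that $s_a<s_c$. Then $w_a\le1\le w_c$. But $p_a\ge p_c$ and $f(q_a)>f(q_c)$ give $w_a>w_c$, a contradiction. ∎

Define $\theta(t)=\frac{1+t}{(1-t)(1+\kappa)}$, so that $\theta(t_0)=1$ and $\theta(1)=\infty$. Suppose that $\Phi$ is strictly convex, $p_a=\max_yp_y$ and $t=p_a-p_b>0$. Since $p_a+p_b\le1$, we have $p_a/p_b\ge\frac{1+t}{1-t}$. The lemma then shows that every minimizer satisfies $q_a\ge q_b$, and
$$\frac{q_a}{q_b}=\rho\qquad\text{or}\qquad\frac{f(q_b)}{f(q_a)}\ge\theta(t).\tag{4}$$

### B.1 Proofs of the negative results

**Equality in Theorem 3.** Let $s$ be a minimizer with $s_b=\Lambda$, and let $p_a>p_b$. Since $f(q_a)\ge f(q_b)$, Lemma 13 gives $p_a\le(1+\kappa)p_b$. Hence
$$p_a-p_b\le\frac{p_a-p_b}{p_a+p_b}\le\frac\kappa{2+\kappa}.\qquad∎$$

**Proof of Theorem 4.** At $s^\circ$, let $\alpha=\partial\ell(s,1)/\partial s_2$ and $\beta=\partial\ell(s,1)/\partial s_3$. Symmetry and shift invariance give $\partial\ell(s,1)/\partial s_1=-\alpha-(n-2)\beta$. The derivatives of $\ell(s,2)$ follow by exchanging labels 1 and 2.

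Choose $t=\frac{(n-2)\beta}{2\alpha+(n-2)\beta}>0$. The gradient of $\mathcal C(p^t,\cdot)$ at $s^\circ$ is then $(-(n-2)\beta,0,\beta,\dots,\beta)$. By convexity, $s^\circ$ is a minimizer over the box, and $t^*(\ell)\ge t$. ∎

**Proof of Corollary 5.** Suppose that some $A_x$ is bounded. After a shift, its closure is $[-\Lambda,\Lambda]$. The proofs of Theorems 3 and 4 give $t>0$ such that $s^\circ$ is optimal for $p^t$ over the box. Vectors $(u,u,v,\dots,v)\in A_x^n$ that approach $s^\circ$ have zero-one regret $t$, while their surrogate regret tends to zero. This rules out a vanishing bound.

Every $A_x$ is therefore an unbounded interval, and every vector of $\mathbb R^n$ has a shift in $K_x$. The minimal conditional errors over $K_x$ and over $\mathbb R^n$ thus agree, for both losses. The expectation of the latter is the Bayes error (Zhong, 2025, Section 5.1), which proves the claim. ∎

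### B.2 Proof of Theorem 6

The ratio $\psi(u)/u$ is non-decreasing. So $\psi$ is strictly increasing, $\Phi$ is strictly convex, and $uf(u)$ is non-increasing.

*Step 1: an integral form for $\mathcal T$.* Let $F_t(r)$ be the expression being minimized. The function $A$ is increasing, $B$ is decreasing, and $(1+\kappa)A+B=1$. Therefore $F_t'(r)$ has the sign of
$$\psi(A(r))/\psi(B(r))-\theta(t).$$
The ratio here is strictly increasing in $r$ and equals $1$ at $r=1$. So $F_t$ has a unique minimizer $r_t$, which is non-decreasing in $t$. It equals $1$ for $t\le t_0$. For $t>t_0$, it satisfies
$$\psi(A(r_t))/\psi(B(r_t))\le\theta(t).\tag{5}$$

Set $D(t)=\Phi(B(r_t))-\Phi(A(r_t))$, which is non-negative and non-decreasing. The function $\mathcal T$ is a maximum of affine functions of $t$, the active one having slope $D(t)/2$. Since $\mathcal T(0)=0$, we obtain $\mathcal T(t)=\frac12\int_0^tD$.

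*Step 2: the condition of Theorem 2.* Let $q$ come from a minimizer for $p$, with $p_a=\max_yp_y$ and $t=p_a-p_b>0$. If $t\le t_0$, then $D(t)=0$ and the condition holds because $q_a\ge q_b$.

Let $t>t_0$ and $r=q_a/q_b\in[1,\rho]$. By (2), $q_a\le A(r)$. There are two cases.

If $r\ge r_t$, we use that $uf(u)$ is non-increasing:
$$\Phi(q_b)-\Phi(q_a)=\int_{q_a/r}^{q_a}uf(u)\,\frac{du}u\ge\Phi(B(r))-\Phi(A(r))\ge D(t).$$

If $r<r_t$, then $r<\rho$ and $q_a<A(r_t)$. By (4) and (5),
$$\psi(q_a)/\psi(q_b)\ge\psi(A(r_t))/\psi(B(r_t)).$$
Use the variable $z=\log\psi(u)$, for which $f(u)\,du=dz/\psi'(u)$ almost everywhere. By convexity of $\psi$, the density $1/\psi'$ is positive and non-increasing in $z$. In this variable, the image of $[q_b,q_a]$ is at least as long as that of $[B(r_t),A(r_t)]$, and its right endpoint is smaller. Its integral is therefore at least as large. That is, $\Phi(q_b)-\Phi(q_a)\ge D(t)$.

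Theorem 2 now gives the bound.

*Step 3: tightness.* Use one input with distribution $p^t$ and scores $s^\circ$. A minimizer for $p^t$ has $r=q_1/q_2\in[1,\rho]$. By (2), $q_1\le A(r)$ and $q_2\le B(r)$, so its conditional error is at least $F_t(r)$. Hence $\Delta\mathcal C(p^t,s^\circ)\le\mathcal T(t)$. The bound just proved gives equality. ∎

For Examples A and B, $r_t$ is respectively $\theta(t)$ and $\sqrt{\theta(t)}$, clipped to $[1,\rho]$. Substitution gives the stated formulas.

### B.3 Proof of Theorem 7

All attainable softmax coordinates lie in a compact interval $J\subset(0,1)$. On $J$, the functions $f$ and $\Phi''$ are bounded above and below by positive constants, and $\log f$ is $L$-Lipschitz for some $L$.

For the first claim, let $t>t_0$. In the first case of (4), $q_a-q_b\ge(1-1/\rho)/n$, because $q_a$ is the largest coordinate. In the second case,
$$L(q_a-q_b)\ge\log\theta(t)\ge2(t-t_0).$$
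So Theorem 2 applies with $D(t)=c_1(t-t_0)_+$ for some $c_1>0$.

For the second claim, strong convexity on $J$ sharpens the Jensen step in (3) to
$$\mathcal C(p^{t_0},s)-\mathcal C(p^{t_0},s^\circ)\ge c_2(q_1-q_2)^2.$$
Replacing $t_0$ by $t\ge t_0$ adds $\frac{t-t_0}2(\Phi(q_1)-\Phi(q_2))$ to the left side. Thus, for every $s$,
$$\mathcal C(p^t,s)-\mathcal C(p^t,s^\circ)\ge c_2(q_1-q_2)^2-c_3(t-t_0)|q_1-q_2|\ge-\frac{c_3^2}{4c_2}(t-t_0)^2.$$
Every valid transformation satisfies $\mathcal T(t)\le\Delta\mathcal C(p^t,s^\circ)$, which proves the claim for $t\ge t_0$. Monotonicity gives it for $t<t_0$. ∎

### B.4 Proof of Theorem 8

Theorem 3 settles $\tau\le2$. Let $\nu=\tau-1>1$. Minimizing the conditional error means maximizing the convex function $V(q)=\sum_yp_yq_y^\nu$.

For a non-empty set $S$ of labels, let $q^S$ be the softmax of the vector equal to $\Lambda$ on $S$ and $-\Lambda$ elsewhere. With $Z_k=n+k(\rho-1)$,
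$$V(q^S)=\frac{1+(\rho^\nu-1)\,p(S)}{Z_{|S|}^\nu}.$$
If $s_b=\Lambda$, the vector $(e^{s_y+\Lambda})_y$ lies on a face of the cube $[1,\rho]^n$. After normalization, $q$ is a convex combination of the vectors $q^S$ with $b\in S$. So $V$ is maximized at some $q^S$. Moreover, the floor is positive exactly when, for some $p$, a maximizing set $S$ contains a label that is not most probable.

Define
$$E(k)=\nu\log\frac{Z_k}{Z_1}-\log\frac{k\rho^\nu}{\rho^\nu+k-1}.$$

Suppose that $E(2)<0$. Then $\{1,2\}$ is strictly better than $\{1\}$ under $p^0$, hence also under $p^t$ for small $t>0$. Every maximizing set then contains a label other than 1, and the floor is positive.

Suppose instead that $E(2)\ge0$. For $k>0$, the derivative $E'(k)$ has the sign of
$$\nu(\rho-1)k(k+\rho^\nu-1)-(\rho^\nu-1)Z_k.$$
This is a convex quadratic in $k$ that is negative at $0$. So $E$ decreases and then increases. Since $E(1)=0\le E(2)$, we get $E(k)\ge0$ for all integers $k\ge1$.

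Now let $a$ be most probable, and let $S$ be a set of size $k$ that contains a less probable label. Then $p_a>p(S)/k$, and
$$\frac{V(q^S)}{V(q^{\{a\}})}<\Big(\frac{Z_1}{Z_k}\Big)^\nu\frac{1+(\rho^\nu-1)p(S)}{1+(\rho^\nu-1)p(S)/k}\le e^{-E(k)}\le1.$$
The middle inequality holds because the fraction is non-decreasing in $p(S)\le1$. So $S$ is not maximizing, and the floor is zero.

Finally, $E(2)\ge0$ is equivalent to $(\frac{1+\rho^{-\nu}}2)^{1/\nu}\ge Z_1/Z_2$. The left side is a power mean. As $\nu$ ranges over $[1,\infty)$, it increases strictly from $\frac{\rho+1}{2\rho}<Z_1/Z_2$ to $1$. This gives the unique threshold. As $n\to\infty$, the threshold tends to infinity, so $\nu\log(Z_2/Z_1)\to\log2$ at the threshold. The asymptotic formula follows from $\log(Z_2/Z_1)\sim(\rho-1)/n$. ∎

## Appendix C. Proof for sum losses

Let $g=-\Phi'$. It is continuous and non-increasing, and it is positive exactly on $(-\infty,\mu)$. Call $p_yg(s_y-s_{y'})$ the *flow* from $y$ to $y'\ne y$.

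The partial derivative $\partial_y=\partial\mathcal C/\partial s_y$ is the flow into $y$ minus the flow out of $y$. In particular, $\sum_y\partial_y=0$. By convexity, $s$ is a minimizer if and only if $\partial_y\ge0$ whenever $s_y<\Lambda$, and $\partial_y\le0$ whenever $s_y>-\Lambda$.

**The floor is zero when $(n-2)\mu\le2\Lambda$.** Suppose that $s$ is a minimizer, shifted so that $s_b=\Lambda$, and that $p_a>p_b$.

Since $s_b\ge s_a$, every third label sends at least as much flow to $b$ as to $a$. It also receives at least as much from $a$ as from $b$. The flow from $a$ to $b$ exceeds the reverse flow by at least $(p_a-p_b)g(0)>0$. Hence $\partial_a<\partial_b\le0$, which forces $s_a=\Lambda$.

Some label must then have $\partial_y>0$, so its score is $-\Lambda$. The scores take at most $n-1$ distinct values. Two consecutive values therefore differ by at least $2\Lambda/(n-2)\ge\mu$.

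Let $U$ be the set of labels above this gap. No flow leaves $U$, so $\sum_{y\in U}\partial_y\ge0$. But $\partial_y\le0$ on $U$ and $\partial_a<0$, a contradiction.

**A construction.** Fix scores with $s_1=s_2=\Lambda$ such that $W=\{y:s_y=-\Lambda\}$ is non-empty. Consider the continuous-time Markov chain on the labels outside $W$ that jumps from $y$ to $y'$ at rate $g(s_y-s_{y'})$, with every jump into $W$ redirected to label 1. Let $p$ be a stationary distribution, extended by zero on $W$. Let $F$ be the total flow into $W$.

Stationarity gives $\partial_y=0$ outside $W\cup\{1\}$. On $W$, we have $\partial_y\ge0$, and hence $\partial_1=-F\le0$. So $s$ is a minimizer, and the floor is at least $p_1-p_2$. Moreover,
$$F=\partial_2-\partial_1=(p_1-p_2)\Big(2g(0)+\sum_{j\ge3}g(\Lambda-s_j)\Big).\tag{6}$$

**The floor is positive when $(n-2)\mu>2\Lambda$.** Give label $j\ge3$ the score $\Lambda-2\Lambda\frac{j-2}{n-2}$. All upward rates and all one-step downward rates are positive. So the chain is irreducible and $F>0$. By (6), $p_1>p_2$.

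**The floor tends to 1.** Fix an integer $L$ with $\gamma=2\Lambda/L<\mu$, and let $M=\lfloor((n-2)/L)^{1/L}\rfloor$. Level $i$ has score $\Lambda-i\gamma$. Place labels 1 and 2 at level 0, and $M^i$ labels at each level $1\le i<L$. The remaining labels, at least $M^L$ of them, go to level $L$.

Consider a label $y\ne1$ at a level $i<L$. Its inflow is at most $g(-2\Lambda)$, and its outflow is at least $p_yM^{i+1}g(\gamma)$. The two flows are equal. There are $M^i$ such labels at level $i$, so
$$1-p_1\le\frac{L\,g(-2\Lambda)}{M\,g(\gamma)}.$$
As $n\to\infty$, we have $M\to\infty$, and hence $p_1-p_2\to1$. This proves Theorem 9. ∎

## Appendix D. Proofs for constrained losses

Let $\varphi(u)=\Phi(-u)$, so that $\mathcal C(p,s)=\sum_y(1-p_y)\varphi(s_y)$. The feasible set is a polytope. A feasible $s$ is therefore a minimizer if and only if there is a $\lambda$ such that
$$(1-p_y)\varphi'(s_y)\ge\lambda\ \text{ if }s_y<\Lambda,\qquad(1-p_y)\varphi'(s_y)\le\lambda\ \text{ if }s_y>-\Lambda.\tag{7}$$

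**Proof of Theorem 10.** Let $b$ be a top-scoring label of a minimizer, and let $p_a>p_b$. The scores sum to zero, so $s_b\ge0$ and $\varphi'(s_b)>0$. Thus
$$(1-p_a)\varphi'(s_a)<(1-p_b)\varphi'(s_b)\le\lambda,$$
which forces $s_a=s_b=\Lambda$. The other scores then sum to $-2\Lambda$, which is impossible for $n=3$.

For $n\ge4$, let $v=-2\Lambda/(n-2)$ and $\sigma=\varphi'(v)/\varphi'(\Lambda)\le1$. Some score is at most $v$, so (7) gives $\lambda\le\varphi'(v)$. Hence $1-p_b\le\sigma$, and $p_a-p_b\le1-2p_b\le2\sigma-1$.

Conversely, if $\sigma>\frac12$, then $p=(\sigma,1-\sigma,0,\dots,0)$ and $s=(\Lambda,\Lambda,v,\dots,v)$ satisfy (7) with $\lambda=\varphi'(v)$. The last claim of the theorem follows because $\sigma$ is non-decreasing in $n$, with limit $\varphi'(0)/\varphi'(\Lambda)$. ∎

**Proof of Theorem 11.** We verify the condition of Theorem 2 with $D(t)=t$, which gives $\mathcal T(t)=t^2/4$.

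Let $s$ be a minimizer, and write $z_y=e^{s_y}$. Let $p_a=\max_yp_y$ and $t=p_a-p_b>0$. We must show that $z_a-z_b\ge t$.

If $s_a<s_c$ for some $c$, then (7) gives $\lambda\le(1-p_a)z_a<(1-p_c)z_c\le\lambda$, which is impossible. So $s_a$ is the largest score, and $z_a\ge1$. Applying (7) to the smallest score gives $\lambda\le1$. There are three cases.

- *$s_a=\Lambda$.* Then $z_a\ge2$. Either $z_b=e^{-\Lambda}\le\frac12$, or $z_b\le\frac\lambda{1-p_b}\le\frac2{1+t}\le2-t$.
- *$s_a<\Lambda$ and $s_b>-\Lambda$.* Then $(1-p_b)z_b\le(1-p_a)z_a$, so $z_a-z_b\ge tz_a\ge t$.
- *$s_a<\Lambda$ and $s_b=-\Lambda$.* Then $s_a+s_b<0$, so a third label $c$ has $z_c>1$. By (7), $(1-p_a)z_a\ge(1-p_c)z_c>p_a$. Hence $z_a\ge\max\{1,\frac t{1-t}\}\ge t+\frac12\ge t+z_b$.

This proves the bound. If $\Lambda<\log2$, Theorem 10 gives a positive floor for large $n$, so the threshold is optimal.

For the constant, take $s=0$, $p_1=\frac1n+\frac t2$, $p_n=\frac1n-\frac t2$, and all other probabilities equal to $\frac1n$. The zero-one regret is $t$. By the inequality of arithmetic and geometric means,
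$$\Delta\mathcal C(p,0)\le(n-1)-n\prod_y(1-p_y)^{1/n}=\frac{t^2}{4(1-1/n)}+O(t^4).$$
Let $t\to0$, and then $n\to\infty$. For every $n\ge3$ and small $t>0$, this regret is also below $1-\sqrt{1-t^2}$. ∎

## Appendix E. Proof for coupled scores

The logistic conditional error is convex with gradient $q-p$. So $s$ is a minimizer over $K$ exactly when $p-q$ is a normal at $s$.

**Part 1.** Suppose that $s_a=s_b=\max_ys_y$, and that $v$ is a normal at $s$ with $v_a>v_b$. For small $\epsilon>0$, the vector $p=q+\epsilon v$ is a distribution. It has $s$ as a minimizer and satisfies $p_a>p_b$. So the floor is positive.

Conversely, let $s$ be a minimizer with $s_b=\max_ys_y$ and $p_a>p_b$. If $s_a<s_b$, exchanging these scores would lower the conditional error by $(p_a-p_b)(s_b-s_a)>0$. So $s_a=s_b$, and the normal $v=p-q$ satisfies $v_a>v_b$.

For $1<r<\infty$, normals to the $\ell_r$ ball are multiples of $(\operatorname{sign}(s_y)|s_y|^{r-1})_y$, so the condition holds. The normal $e_1-e_n$ violates it at $s^\circ$ for $r=\infty$, and at $-Re_n$ for the $\ell_1$ ball of radius $R$.

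**Part 2.** Let the radius be $R'\ge R$. A minimizer satisfies $p-q=\lambda s$ for some $\lambda\ge0$, with $\lambda=0$ unless $\|s\|_2=R'$.

If $\lambda>0$, then $\sum_ys_y=0$. Since $q$ and $s$ are ordered alike, Chebyshev's sum inequality gives $q\cdot s\ge0$. Thus $\lambda R'^2=(p-q)\cdot s\le R'$. In all cases, $\lambda\le1/R$.

Let $t=p_a-p_b>0$ and $\delta=s_a-s_b=\ell(s,b)-\ell(s,a)$. Then $t=(q_a-q_b)+\lambda\delta$, so $\delta>0$. Also $q_a-q_b\le\tanh(\delta/2)\le\delta/2$. Theorem 2 therefore applies with $D(t)=t/(\frac12+\frac1R)$, and gives $\mathcal T(t)=t^2/(2+4/R)$. This proves Theorem 12. ∎
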